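# Stein's Paradox under Partial Identification: Plug-in Policy Choice in Location Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the plug-in rule is admissible for a policy maker who sets several policy intensities, has quadratic welfare, and faces partially identified effects. The data follow a location model with unrestricted mean and a known, absolutely continuous, finite-variance error law, possibly with an ancillary statistic. Suppose the identified sets lie along a subspace and extend within it at least a fixed distance, however small, around the mean. Then the plug-in rule is inadmissible if and only if it is dominated by a rule that is *exactly unbiased* along that subspace. If the subspace is the whole space and the error is independent of the ancillary, the estimate is a posterior mean under a proper prior, so Stein's paradox disappears in every dimension. For independent sites whose errors are conditionally centered and have an exponential moment, the plug-in rule is admissible if and only if $\sum_i1/r_i\le2$. Here $r_i=1$ at a point-identified site, and elsewhere $r_i+1$ is the order of the first conditional moment that varies with the ancillary. For Gaussian data and a compact, convex, semialgebraic set of biases containing zero, admissibility is equivalent to at most quadratic volume growth of the polar set.

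## 1 Introduction

A policy maker must decide how intensively to run a program at each of $n$ sites. She has an estimate of its effect at every site, but some estimates may be off by a bounded amount that no sample would reveal. The simplest course is to act as if the estimates were correct. With point identification, normal errors and quadratic welfare, decision theory rejects this *plug-in rule* as soon as $n\ge3$, because shrinkage does better in every state of the world (Stein, 1956). Does that verdict survive partial identification?

Montiel Olea, Qiu, and Stoye (2025) show that partial identification can change admissibility completely. In their Gaussian treatment choice problem, welfare is linear in the action and every rule is admissible. When the sign of the effect is ambiguous, a dominating rule must reproduce the expected action of the rule it dominates, and completeness then forces the two to coincide. This argument relies on linearity. With diminishing returns, a rule can pay for a change in its expected action with a reduction in variance, which is how shrinkage works. This paper studies when that trade remains possible. Throughout, the data follow a location model with unrestricted mean and a known, absolutely continuous, finite-variance error law.

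**Main Results:** The first three results assume that identified sets lie along a subspace $L$ and contain a ball in $L$ of fixed radius $k>0$ around the mean of the estimates.

*Unbiasedness.* The plug-in rule is inadmissible if and only if some rule that is exactly unbiased along $L$ has uniformly smaller mean squared error (Theorem 1). The size and shape of the identified sets are otherwise irrelevant. The slightest ambiguity has the same effect as unbounded ambiguity.

*Face value.* If $L=\mathbb R^n$ and the error is independent of any ancillary statistic, the raw estimate is the posterior mean of the true effect under a proper prior. The plug-in rule is then admissible in every dimension and for every error law in our class. Theorem 2 gives a necessary and sufficient condition for such a prior to exist.

*Counting dimensions.* Ancillary statistics can restore the paradox. Take independent sites whose errors are conditionally centered and have an exponential moment. Stein's condition $n>2$ then becomes $\sum_i1/r_i>2$ (Theorem 3). A point-identified site counts as one dimension. A partially identified site counts as $1$ if its conditional variance is random, as $1/2$ if the first random conditional moment is the third, and so on. Every odd number from three upward is the critical number of sites in some model.

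*The boundary.* Suppose the data are Gaussian and the possible biases form a compact, convex, semialgebraic set containing zero, possibly on its boundary. The relevant dimension is then the volume growth exponent of the polar set (Theorem 4). On the boundary of a ball, the paradox begins at $n=4$.

**Applications:** Our running example combines experimental and confounded regression estimates. We solve it for an arbitrary random covariance matrix with known law and finite second moments (Proposition 1). Next, under the conditions of Theorem 2, one prior justifies plug-in optimization in every problem with a compact action set, a continuous cost and benefits linear in the effects. Finally, for three or more Gaussian estimates with bounded random variances of known law, we give an explicit unbiased rule that dominates the plug-in rule under any amount of confounding.

**Related literature.** The closest work is Montiel Olea, Qiu, and Stoye (2025). We take from it the framework and the observation that ambiguity constrains the mean of a dominating rule. Most other work on decisions with partial identification uses minimax or robust Bayes criteria; see Stoye (2012), Song (2014), Yata (2021), Christensen, Moon, and Schorfheide (2022), and Montiel Olea, Qiu, and Stoye (2026). Manski (2021) calls for decision-theoretic evaluation of plug-in, or "as-if," optimization. Kitagawa and Martinalli (2026) use shrinkage to dominate a plug-in policy path, and Montiel Olea, Plagborg-Møller, and Wolf (2026) give conditions for admissibility of a cautious policy rule.

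The point-identified theory is due to Stein (1956), James and Stein (1961), and Brown (1966, 1971, 1979). Portnoy (1975) and Berger (1976) show that nuisance location parameters can create inadmissibility. Their nuisance parameters shift the data, whereas ours shifts only the target. Brown (1990) shows that a rule can be admissible given an ancillary and inadmissible unconditionally. Shaffer (1991) observes that a known design distribution enlarges the class of unbiased estimators. Both phenomena appear in Section 3.3. To our knowledge, Theorems 1–4 are new apart from their point-identified special cases.

The proofs use Blyth's (1951) method and Wiener's local inversion argument (see Rudin, 1962). Our averaging lemma is close in spirit to the constructions of Jenkins (1976) for groups of subexponential growth. Our two inadmissibility criteria are modeled on the transience tests of Chung and Fuchs (1951) and Lyons (1983).

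Section 2 sets up the problem, Section 3 states the main results, Section 4 gives further applications, and Section 5 concludes. Appendix A contains the proofs.

## 2 Notation and Framework

The policy maker chooses intensities $a\in\mathbb R^n$ and obtains welfare
$$W(a,\theta):=a^\top U(\theta)-\tfrac12|a|^2,\tag{2.1}$$
where $\theta\in\Theta$ is unknown and $U(\theta)\in\mathbb R^n$ collects the marginal effects of the policy. An oracle would choose $a=U(\theta)$, so the regret of $a$ is $\frac12|a-U(\theta)|^2$.

She observes a vector of estimates
$$Y=m(\theta)+\varepsilon\tag{2.2}$$
and an ancillary statistic $Z$ with values in a standard Borel space. For example, $Z$ may be constant, a matrix of regressors, or the residuals of a location sample from which $Y$ was computed.

**Assumption 1.**

(i) $m(\Theta)=\mathbb R^n$.

(ii) The law of $(\varepsilon,Z)$ is known and free of $\theta$, with $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^2<\infty$.

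(iii) The conditional law $F_z$ of $\varepsilon$ given $Z=z$ is absolutely continuous.

The identified set at the reduced-form parameter $\mu$ is $I(\mu):=\{U(\theta):m(\theta)=\mu\}$. Only $\mu=m(\theta)$ and the *discrepancy* $b:=U(\theta)-\mu$ matter, so we identify $\theta$ with $(\mu,b)$.

**Definition 1.** Let $L\subseteq\mathbb R^n$ be a linear subspace. The problem is *partially identified along $L$* if there is $k>0$ such that
$$\{\mu+b:b\in L,\ |b|\le k\}\subseteq I(\mu)\subseteq\mu+L\qquad\text{for all }\mu.$$

Point identification is the case $L=\{0\}$. The sets $I(\mu)$ may be nonconvex or unbounded, and their shape may vary with $\mu$. We write $\Pi$ for the orthogonal projection onto $L$.

A *decision rule* is a measurable map $d(Y,Z)\in\mathbb R^n$, with expected regret $R(d,\theta):=\frac12\mathbb E_\mu|d-U(\theta)|^2$. By Jensen's inequality, nothing is gained by randomizing. A rule is *admissible* if no rule has weakly smaller expected regret for all $\theta$ and strictly smaller expected regret for some $\theta$. The plug-in rule is $d_0(Y,Z):=Y$.

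Write a competing rule as $d=Y+g(Y,Z)$ and let
$$B_g(\mu):=\mathbb E_\mu[g],\qquad C_g(\mu):=\mathbb E_\mu[\varepsilon^\top g],\qquad S_g(\mu):=\mathbb E_\mu|g|^2.$$
Whenever $S_g(\mu)<\infty$,
$$R(d,\theta)-R(d_0,\theta)=\tfrac12S_g(\mu)+C_g(\mu)-b^\top B_g(\mu).\tag{2.3}$$
Partial identification enters only through the last term. A general positive definite quadratic cost would change only the first term, by at most a constant factor. Since $g$ can be scaled down, admissibility of the corresponding plug-in rule would be unaffected.

**Running Example:** We use a multi-site version of the omitted variable problem in Diegert, Masten, and Poirier (2022) and Montiel Olea, Qiu, and Stoye (2025). The policy maker sees regression estimates $Y$ and their positive definite covariance matrix $Z=V$, with $Y\mid V\sim N(\mu,V)$. The matrix may be random because the design is. Its law is known and $\mathbb E\|V\|^2<\infty$. Confounding at site $i$ is bounded by $k_i\ge0$, so $I(\mu)=\mu+\prod_i[-k_i,k_i]$. Experimental sites have $k_i=0$, and $L$ is spanned by the coordinates of the other sites. $\square$

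## 3 Main Results

### 3.1 Partial Identification Acts as an Unbiasedness Constraint

**Definition 2.** A rule $d$ is *unbiased along $L$* if $\Pi\,\mathbb E_\mu[d]=\Pi\mu$ for all $\mu$.

**Theorem 1.** *Suppose Assumption 1 holds and the problem is partially identified along $L$. The following are equivalent.*

*(i) The plug-in rule is inadmissible.*

*(ii) Some rule $d$ that is unbiased along $L$ satisfies $\mathbb E_\mu|d-\mu|^2\le\mathbb E|\varepsilon|^2$ for all $\mu$, with strict inequality for some $\mu$.*

*(iii) Some such rule satisfies the strict inequality for all $\mu$.*

*In particular, admissibility of the plug-in rule depends on the identified sets only through $L$.*

*Proof.* See Appendix A.2. $\square$

To see what must be shown, note that by (2.3) a dominating rule satisfies
$$\tfrac12S_g+C_g+k|\Pi B_g|\le0.\tag{3.1}$$
With $k=\infty$ this forces $\Pi B_g=0$, much as under linear welfare. With finite $k$ it does not. The proof removes the bias by deconvolution, which may raise the risk at some $\mu$. It then averages translates of the corrected rule. We construct an averaging density under which the first-order cost of the correction is, *at every $\mu$*, at most $k$ times the averaged absolute bias. By (3.1), the rule has already paid that amount.

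### 3.2 Estimates Can Be Taken at Face Value

Under point identification, an unbiased estimator can be a posterior mean only in degenerate cases (Blackwell and Girshick, 1954). Partial identification removes this obstacle. Let $\varphi_z(\xi):=\mathbb E[e^{\mathrm i\xi^\top\varepsilon}\mid Z=z]$ and $\varphi:=\mathbb E\varphi_Z$.

**Theorem 2.** *Suppose Assumption 1 holds and the problem is partially identified along $L$. The following are equivalent.*

*(i) There is a proper prior on $\Theta$ under which $U(\theta)-Y$ is integrable and $\mathbb E[U(\theta)-Y\mid Y,Z]=0$.*

*(ii) $L=\mathbb R^n$, and there is a neighborhood of the origin on which $\varphi_z=\varphi$ for almost every $z$.*

*In that case the plug-in rule is admissible.*

*Proof.* See Appendix A.3. $\square$

The condition on $\varphi_z$ holds whenever $\varepsilon$ is independent of $Z$, and in particular when $Y$ is all that is observed. Neither normality nor completeness is needed.

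**Running Example—Continued:** Let $V$ be nonrandom and $k:=\min_ik_i>0$. Put $\alpha=k/\|V\|$, draw $\mu$ from the density $\pi\propto\exp(-\alpha\sqrt{1+|\mu|^2})$, and set
$$b=-V\nabla\log\pi(\mu)=\frac{\alpha V\mu}{\sqrt{1+|\mu|^2}}.$$
Then $|b|\le k$, and integration by parts gives $\mathbb E[\mu+b\mid Y]=Y$. This policy maker shrinks her estimate of $\mu$. She also believes that $\mu$ slightly understates the causal effects, and the two adjustments cancel. $\square$

**Remark 1.** Admissibility is a limited endorsement. If $Y\sim N(\mu,I_n)$, $n\ge3$ and $|b|\le k$, the James–Stein rule has $C_g=-S_g$. By (2.3), it then never loses more than $k^2/2$ relative to $d_0$. One may well accept that loss. Theorem 2 says that doing so requires weighing some states against others.

### 3.3 Ancillary Statistics Bring the Paradox Back

When $Z$ is informative about the error, a rule can be biased given $Z$ and unbiased overall. By Theorem 1, ambiguity offers no protection against such rules. For independent sites we determine exactly when they succeed.

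**Assumption 2.** $Z=(Z_1,\dots,Z_n)$ and the pairs $(\varepsilon_i,Z_i)$ are independent. Moreover, $\mathbb E[\varepsilon_i\mid Z_i]=0$ and $\mathbb Ee^{t|\varepsilon_i|}<\infty$ for some $t>0$. The subspace $L$ is spanned by the coordinate vectors of a set $\mathcal P$ of sites.

Set $r_i:=1$ for $i\notin\mathcal P$. For $i\in\mathcal P$, set
$$r_i:=\inf\{r\ge1:\ \mathbb E[\varepsilon_i^{r+1}\mid Z_i]\text{ is not almost surely constant}\}.$$
The law of $\varepsilon_i$ is determined by its moments. Hence a site in $\mathcal P$ has $r_i=\infty$ exactly when $\varepsilon_i$ is independent of $Z_i$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the problem is partially identified along $L$. The plug-in rule is admissible if and only if*
$$\sum_{i=1}^n\frac1{r_i}\le2.$$

*Proof.* See Appendix A.4. $\square$

For intuition, consider a prior of width $s_i$ at site $i$. The discrepancy can offset the part of the posterior adjustment that is common to all values of $Z_i$. What remains is of order $s_i^{-r_i}$. Making every remainder of order $1/j$ takes a prior spread over a volume $j^{\sum_i1/r_i}$. Blyth's method works as long as this volume times $j^{-2}$ stays bounded. Beyond that point, we construct a dominating rule by Fourier inversion.

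**Remark 2.** With identical, partially identified sites, the paradox begins at $n=2r+1$. Every $r$ occurs: let $Z_i=\pm1$ with equal probability, and give $\varepsilon_i$ the conditional density $\frac12(1+Z_iP_{r+1})$ on $[-1,1]$, where $P_{r+1}$ is the Legendre polynomial. Among familiar estimators, the midrange of two or more uniform observations has $r=1$. The mean of a normal sample and the centered minimum of an exponential sample have $r=\infty$.

**Running Example—Continued:** Here we can dispense with independence. Let
$$\mathcal N:=\{\xi\in\mathbb R^n:\ V\xi=\mathbb E[V]\xi\text{ almost surely, and }\mathbb E[V]\xi\in L\}.$$

**Proposition 1.** *Let $\varepsilon\mid V\sim N(0,V)$ with $Z=V$ and $\mathbb E\|V\|^2<\infty$. Suppose Assumption 1 holds and the problem is partially identified along any subspace $L$. The plug-in rule is admissible if and only if $n-\dim\mathcal N\le2$.*

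*Proof.* See Appendix A.5. $\square$

With a fixed design, the paradox therefore needs three point-identified directions, however large $n$ is. With diagonal $V$, it needs three sites that are experimental or have a random variance. $\square$

### 3.4 At the Boundary, the Polar Set Determines the Dimension

Definition 1 places $\mu$ in the relative interior of $I(\mu)$. This fails if, say, the sign of the confounding is known. Suppose now that $I(\mu)=\mu+K$, where $K$ is compact and convex and $0\in K$. Define
$$h(x):=\max_{b\in K}b^\top x,\qquad A_R:=\{x:h(x)\le1,\ |x|\le R\}.$$
Thus $A_R$ is the part of the polar set of $K$ that lies within distance $R$ of the origin.

**Theorem 4.** *Let $Y\sim N(\mu,\Sigma)$ be the only observation, with $\mu\in\mathbb R^n$ and $\Sigma$ known and positive definite. Let $I(\mu)=\mu+K$ as above.*

*(i) If $\liminf_{R\to\infty}\operatorname{vol}(A_R)/R^2<\infty$, the plug-in rule is admissible.*

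*(ii) If $\operatorname{vol}(A_R)\ge R^{2+\gamma}$ for some $\gamma>0$ and all large $R$, it is inadmissible.*

*(iii) If $K$ is semialgebraic, then $\operatorname{vol}(A_R)\asymp R^D$ for some $D\in[0,n]$, and the plug-in rule is admissible if and only if $D\le2$.*

*Proof.* See Appendix A.6. $\square$

Stein's theorem is the case $K=\{0\}$, where $D=n$. If $0$ is interior to $K$, then $D=0$. If $K$ is a polytope, $D$ is the codimension of the smallest face containing $0$.

Curved boundaries give new thresholds. If $K$ is the unit ball centered at $(1,0,\dots,0)$, its polar is the paraboloid $\{x_2^2+\dots+x_n^2\le1-2x_1\}$. Then $D=(n+1)/2$, so the plug-in rule is admissible exactly when $n\le3$. Replacing $K$ by $K-b_0$ settles admissibility of $Y+b_0$ for any $b_0$ in a semialgebraic $K$.

## 4 Further Applications

### 4.1 As-if Optimization and the Winner's Curse

The prior in Theorem 2 does not depend on the welfare function. Replace (2.1) by $a^\top U(\theta)-c(a)$, where $a$ ranges over a nonempty compact set $\mathcal A\subset\mathbb R^n$ and $c$ is continuous. This covers choosing the best of several programs and allocating a budget across sites. An *as-if rule* is a measurable selection $\hat a(Y)\in\arg\max_{a\in\mathcal A}\{a^\top Y-c(a)\}$.

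**Corollary 1.** *Suppose the hypotheses and condition (ii) of Theorem 2 hold. There is one proper prior under which, for every such $(\mathcal A,c)$, every as-if rule is Bayes and satisfies $\mathbb E[\hat a(Y)^\top(Y-U(\theta))]=0$. Every as-if rule is admissible, also among randomized rules.*

*Proof.* See Appendix A.7. $\square$

Under this prior the estimated value of the selected policy is correct on average. The optimizer's curse of Smith and Winkler (2006) is absent, although $Y$ is unbiased for a point within distance $k$ of the truth and $k$ may be arbitrarily small.

### 4.2 An Unbiased Improvement on Least Squares

In the running example, let $n\ge3$ and $V=\operatorname{diag}(v_1,\dots,v_n)$ with $v_i\le\tau$ for a constant $\tau$. Suppose $\omega:=\min_i\operatorname{Var}(v_i)>0$. Given the data, draw $\zeta\sim N(0,\tau I_n-V)$, and define
$$d_i^*:=Y_i-(n-2)\,\omega\,\frac{v_i-\mathbb Ev_i}{\operatorname{Var}(v_i)}\;\mathbb E\left[\frac{Y_i+\zeta_i}{|Y+\zeta|^2}\;\middle|\;Y,V\right].$$

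**Proposition 2.** *Under these conditions, $\mathbb E_\mu d^*=\mu$ for all $\mu$. For every $\mu$ and every discrepancy $b\in\mathbb R^n$,*
$$R(d^*,\theta)\le R(d_0,\theta)-\tfrac12(n-2)^2\omega\,\mathbb E|X|^{-2},\qquad X\sim N(\mu,\tau I_n).$$

*Proof.* See Appendix A.7. $\square$

The rule shrinks estimates that turn out less precise than expected and expands the others. Suppose there are 20 sites and each variance equals 1 or 3 with equal probability. At $\mu=0$, total variance falls from 40 to at most 34, and no bias is introduced.

## 5 Conclusion

In the location models studied here, any uniform amount of partial identification turns admissibility of the plug-in rule into a question about unbiased rules. This eliminates Stein's paradox when all directions are ambiguous and the error is independent of the ancillary. Otherwise the paradox can survive, at thresholds that we determined for independent sites and for conditionally Gaussian data.

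The results concern the plug-in rule and do not describe all admissible rules. They use an unrestricted reduced-form parameter and a known law for the error and the ancillary. For dependent, non-Gaussian errors, Theorem 1 applies, but we prove only sufficiency of the explicit inadmissibility test in Lemma A.4.

## A Proofs of Main Results

### A.1 Preliminary Lemmas

Assumption 1 is maintained. Let $F$ be the law of $\varepsilon$, and let $G_i(dx):=x_iF(dx)$, a finite signed measure of total mass zero. For a finite signed measure $\nu$, write $\|\nu\|$ for its total variation and
$$\hat\nu(\xi):=\int e^{\mathrm i\xi^\top x}\nu(dx),\qquad T_\nu u(y):=\int u(y+x)\,\nu(dx).$$
Then $T_\nu T_{\nu'}=T_{\nu*\nu'}$. Integrable functions are identified with measures, and $\iota$ is the unit mass at the origin. The letters $c_0$ and $M$ denote positive constants that may change between uses.

Let $\lambda$ be the product of Lebesgue measure and the law of $Z$. Then $\int S_g\,d\mu=\int|g|^2d\lambda$. If $g=0$ $\lambda$-a.e., then $S_g\equiv0$ by Assumption 1(iii). If $\mu\in I(\mu)$ for all $\mu$ and $Y+g$ weakly dominates $d_0$, then (2.3) with $b=0$ and Cauchy–Schwarz give
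$$S_g\le4\,\mathbb E|\varepsilon|^2.\tag{A.1}$$

For a probability density $\rho$, we let $T_\rho$ act on the first argument of $g(y,z)$. If $T_\rho S_g$ is finite everywhere, the integral converges almost surely under every $\mu$, and we set it to zero where it does not. Fubini's theorem and Jensen's inequality give
$$B_{T_\rho g}=T_\rho B_g,\qquad C_{T_\rho g}=T_\rho C_g,\qquad S_{T_\rho g}\le T_\rho S_g.\tag{A.2}$$

Fix a real $\chi\in L^1$ with $\hat\chi=1$ on the unit ball. Fix an even, bounded, continuous, strictly positive probability density $p$ with $\hat p$ supported in the unit ball. To obtain one, square a nonzero real even Schwartz function whose transform is supported in $\{|\xi|\le1/2\}$, convolve with a Gaussian, and normalize. Put $\chi_\delta(x):=\delta^n\chi(\delta x)$ and $p_\delta(x):=\delta^np(\delta x)$, so that $\chi_\delta*p_\delta=p_\delta$. If $\nu(\mathbb R^n)=0$, dominated convergence gives
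$$\|\nu*\chi_\delta\|\le\int\|\chi(\cdot-\delta x)-\chi\|_{L^1}\,|\nu|(dx)\to0\quad\text{as }\delta\to0.\tag{A.3}$$

**Lemma A.1 (Wiener).** *There are $\delta_0>0$ and a finite signed measure $H$ with $\hat H\hat F=1$ on $\{|\xi|\le\delta_0\}$.*

*Proof.* By (A.3), $\nu:=(\iota-F)*\chi_{\delta_0}$ has norm below one for small $\delta_0$. Take $H:=\sum_{l\ge0}\nu^{*l}$. On the ball, $\hat H=1/(1-\hat\nu)=1/\hat F$. $\square$

**Lemma A.2 (Pointwise averaging).** *Let $\nu_1,\dots,\nu_J$ be finite signed measures and let $\eta,\delta_1>0$. There is a bounded, continuous, strictly positive probability density $\rho$, with $\hat\rho$ supported in $\{|\xi|<\delta_1\}$, such that*
$$|\nu_j*\rho-\nu_j(\mathbb R^n)\rho|\le\eta\rho\quad\text{everywhere, for all }j.$$

*Proof.* Subtracting $\nu_j(\mathbb R^n)\iota$, we may assume that each $\nu_j$ has total mass zero. By (A.3), choose $\delta<\delta_1$ so that $\sigma:=\sum_j|\nu_j*\chi_\delta|$ has mass at most $\eta/2$. Then $\Gamma:=\sum_{l\ge0}\eta^{-l}\sigma^{*l}$ is a finite positive measure and $\sigma*\Gamma\le\eta\Gamma$. Let $\rho:=p_\delta*\Gamma/\|\Gamma\|$. Since $\rho=\chi_\delta*\rho$,
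$$|\nu_j*\rho|=|(\nu_j*\chi_\delta)*\rho|\le\sigma*\rho\le\eta\rho.\qquad\square$$

The next lemma turns an improvement on average into an improvement everywhere.

**Lemma A.3.** *Suppose $I(\mu)\subseteq\mu+K$ for all $\mu$ and some set $K$. Let $g\in L^2(\lambda)$ and $\ell\in L^1(\mathbb R^n)$ with $\int\ell>0$. If, for almost every $\mu$,*
$$C_g(\mu)-b^\top B_g(\mu)\le-\ell(\mu)\quad\text{for all }b\in K,$$
*then $d_0$ is inadmissible.*

*Proof.* Choose $t>0$ so that $w:=\ell-tS_g/2$ has positive integral. Apply Lemma A.2 to $\check w(x):=w(-x)$ with $\eta<\int w$. Then $T_\rho w(\mu)=(\check w*\rho)(-\mu)>0$ for all $\mu$. Since $\rho$ is bounded, $T_\rho S_g$ is finite. By (2.3) and (A.2), the regret of $Y+tT_\rho g$ minus that of $d_0$ is at most $-tT_\rho w<0$. $\square$

Let $\psi_z(\xi):=\mathbb E[\varepsilon e^{\mathrm i\xi^\top\varepsilon}\mid Z=z]=-\mathrm i\nabla\varphi_z(\xi)$ and $\psi:=\mathbb E\psi_Z$. Define
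$$Q(\xi):=\min_{v\in L+\mathrm iL}\mathbb E|\psi_Z(\xi)-v\varphi_Z(\xi)|^2.$$

**Lemma A.4.** *If the problem is partially identified along $L$ and $1/Q$ is integrable near the origin, then $d_0$ is inadmissible.*

*Proof.* Choose $\delta$ so that $\varphi\ne0$ and $1/Q$ is integrable on $\{|\xi|\le\delta\}$. There the minimizer is $v=\Pi\mathbb E[\bar\varphi_Z\psi_Z]/\mathbb E|\varphi_Z|^2$. The residual $\Delta_z:=\psi_z-v\varphi_z$ satisfies
$$\Pi\mathbb E[\varphi_Z\bar\Delta_Z]=0,\qquad\mathbb E[\psi_Z^\top\bar\Delta_Z]=\mathbb E|\Delta_Z|^2=Q.$$
Set
$$g(y,z):=-(2\pi)^{-n}\int_{|\xi|\le\delta}e^{\mathrm i\xi^\top y}\,\bar\Delta_z(\xi)\,\frac{\hat p_\delta(\xi)}{Q(\xi)}\,d\xi.$$
Since $\int\hat p_\delta^{\,2}/Q<\infty$, the integral converges for almost every $z$, and $g\in L^2(\lambda)$ by Plancherel's theorem. The function $g$ is real because replacing $\xi$ by $-\xi$ conjugates the integrand.

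Also $\mathbb E[(1+|\varepsilon|)|\Delta_Z|]\le MQ^{1/2}$ and $Q^{-1/2}$ is integrable, so Fubini's theorem applies. It yields $\Pi B_g=0$ and
$$C_g(\mu)=-(2\pi)^{-n}\int e^{\mathrm i\xi^\top\mu}\hat p_\delta(\xi)\,d\xi=-p_\delta(\mu).$$
Apply Lemma A.3 with $K=L$ and $\ell=p_\delta$. $\square$

For a bounded integrable $\pi\ge0$ and a bounded Borel map $b(\cdot)$, define
$$f(y,z):=\int\pi(y-x)F_z(dx),\qquad e(y,z):=\int\big(x-b(y-x)\big)\pi(y-x)F_z(dx).\tag{A.4}$$
If $\pi$ is a prior density for $\mu$ and the discrepancy is $b(\mu)$, then $f$ is the $\lambda$-density of the data and $e/f=\mathbb E[Y-U(\theta)\mid Y,Z]$. We read $0/0$ as $0$.

**Lemma A.5 (Blyth's method).** *Suppose $\mu\in I(\mu)$ for all $\mu$. Let $(\pi_j,b_j)$ be pairs as above with $\mu+b_j(\mu)\in I(\mu)$. Suppose $\pi_j$ increases pointwise to a bounded, strictly positive limit. If $e_j\to0$ $\lambda$-a.e. and $\sup_j\int|e_j|^2/f_j\,d\lambda<\infty$, then $d_0$ is admissible.*

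*Proof.* Let $Y+g$ weakly dominate $d_0$, and let $M$ be the supremum in the statement. By (A.1), $a_j:=\int\pi_jS_g\,d\mu=\int|g|^2f_j\,d\lambda$ is finite. Integrating (2.3) at $b=b_j(\mu)$ against $\pi_j$ gives
$$\tfrac12a_j\le-\int g^\top e_j\,d\lambda\le\sqrt{a_jM}.$$
Hence $a_j\le4M$. The $f_j$ increase to a bounded, strictly positive $f_\infty$, so $a_j\uparrow\int|g|^2f_\infty\,d\lambda<\infty$.

The functions $e_j/\sqrt{f_\infty}$ are bounded in $L^2(\lambda)$ and tend to zero almost everywhere. They therefore tend to zero weakly. Pairing them with $g\sqrt{f_\infty}$ shows that $\int g^\top e_j\,d\lambda\to0$. Thus $a_j\to0$, and $g=0$ $\lambda$-a.e. $\square$

**Lemma A.6.** *Let $\varepsilon\mid V\sim N(0,V)$ with $Z=V$ and $\mathbb E\|V\|^2<\infty$, and suppose $\mu\in I(\mu)$ for all $\mu$. Let $\pi_\infty:\mathbb R^n\to(0,1]$ be Lipschitz, and let $b(\cdot)$ be bounded and Borel with $\mu+b(\mu)\in I(\mu)$. Suppose that, almost surely, $V\nabla\pi_\infty=-b\pi_\infty$ almost everywhere. If*
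$$\liminf_{R\to\infty}R^{-2}\int_{|\mu|\le R}\pi_\infty\,d\mu<\infty,$$
*then $d_0$ is admissible.*

*Proof.* Take $R_j\uparrow\infty$ along which the ratio is bounded. Put $w_j(\mu):=(1-|\mu|/R_j)_+^2$, $\pi_j:=\pi_\infty w_j$ and $b_j:=b$. Gaussian integration by parts gives
$$e_j=F_V*(-V\nabla\pi_j-b\pi_j)=-F_V*(\pi_\infty V\nabla w_j).$$
Since $|\nabla w_j|^2\le4w_j/R_j^2$, we have $|e_j|\le2\|V\|/R_j\to0$. By Cauchy–Schwarz,
$$\int\frac{|e_j|^2}{f_j}\,d\lambda\le4\,\mathbb E\|V\|^2\,R_j^{-2}\int_{|\mu|\le R_j}\pi_\infty\,d\mu.$$
Apply Lemma A.5. $\square$

### A.2 Proof of Theorem 1

Clearly (iii) implies (ii). Under (ii), the term $b^\top B_g$ in (2.3) vanishes for all $b\in L$, which gives (i).

Now assume (i), and let $Y+g$ dominate $d_0$. Then (3.1) and (A.1) hold, and $\int S_g\,d\mu>0$. Put $u:=\Pi B_g$. It is bounded, because $|u|^2\le S_g$.

**Step 1** (Construction). Take $H$ and $\delta_0$ from Lemma A.1. Apply Lemma A.2, with $\eta=k/\sqrt n$ and $\delta_1=\delta_0$, to $G_1*H,\dots,G_n*H$ and $F*|H|$. The resulting density satisfies
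$$\rho*F*H=\rho,\qquad|\rho*G_i*H|\le\eta\rho,\qquad\rho*F*|H|\le(\|H\|+\eta)\rho.\tag{A.5}$$
The first identity follows by comparing Fourier transforms. Define $g_1(y):=T_Hu(y)$ and $\bar g:=T_\rho(g-g_1)$.

**Step 2** (Unbiasedness). We have $B_{g_1}=T_{F*H}u$. By (A.2) and (A.5), $B_{\bar g}=T_\rho(B_g-u)$. Hence $\Pi B_{\bar g}=0$.

**Step 3** (The linear term). We have $C_{g_1}=\sum_iT_{G_i*H}u_i$. By (A.5),
$$|T_\rho C_{g_1}|\le\eta\sum_iT_\rho|u_i|\le k\,T_\rho|u|.$$
Together with (3.1), this gives
$$C_{\bar g}\le T_\rho(C_g+k|u|)\le-\tfrac12T_\rho S_g.$$

**Step 4** (The quadratic term). By Cauchy–Schwarz, $|g_1|^2\le\|H\|\,T_{|H|}S_g$. Hence (A.5) gives $T_\rho S_{g_1}\le\|H\|(\|H\|+\eta)T_\rho S_g$. Therefore
$$S_{\bar g}\le M\,T_\rho S_g,\qquad M:=2+2\|H\|(\|H\|+\eta).$$

**Conclusion.** The rule $d:=Y+\bar g/(2M)$ is unbiased along $L$, and
$$\mathbb E_\mu|d-\mu|^2-\mathbb E|\varepsilon|^2=\frac{S_{\bar g}}{4M^2}+\frac{C_{\bar g}}M\le-\frac{T_\rho S_g}{4M}.$$
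The right side is negative for every $\mu$, because $\rho>0$ and $\int S_g\,d\mu>0$. This proves (iii). $\square$

### A.3 Proof of Theorem 2

**Step 1** ((ii) implies (i)). Choose $\delta_1\le\delta_0$ so that $\varphi_z=\varphi$ on $\{|\xi|<\delta_1\}$ for almost every $z$. Differentiating shows that $\psi_z=\psi$ there as well. Apply Lemma A.2 to $G_1*H,\dots,G_n*H$ with $\eta=k/\sqrt n$. Give $\mu$ the density $\rho$ and set
$$b_i(\mu):=\frac{(\rho*G_i*H)(\mu)}{\rho(\mu)}.$$
Then $|b|\le k$, so this is a prior on $\Theta$, and $U(\theta)-Y=b-\varepsilon$ is integrable.

The Fourier transform of $e(\cdot,z)$ in (A.4) is $\hat\rho\,(\psi_z-\psi\hat H\varphi_z)$. The second factor vanishes on the support of $\hat\rho$. Hence $e=0$, which is (i). Lemma A.5, applied with the constant sequence $(\rho,b)$, gives admissibility.

**Step 2** ((i) implies (ii)). Under the prior in (i), $b$ is integrable. Conditioning $\mathbb E[(\varepsilon-b)e^{\mathrm i\xi^\top Y}\mid Y,Z]=0$ on $Z=z$ gives
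$$\mathbb E[e^{\mathrm i\xi^\top\mu}]\,\psi_z(\xi)=\mathbb E[be^{\mathrm i\xi^\top\mu}]\,\varphi_z(\xi).$$
By continuity, this holds for all $\xi$ outside a single null set of $z$.

On a ball where $\mathbb E[e^{\mathrm i\xi^\top\mu}]\ne0$, the identity reads $\nabla\varphi_z=\mathrm iv\varphi_z$. Here $v$ is continuous, takes values in $L+\mathrm iL$, and does not depend on $z$. Solving along rays,
$$\varphi_z(\xi)=\exp\Big(\mathrm i\int_0^1\xi^\top v(t\xi)\,dt\Big).$$
So $\varphi_z$ does not depend on $z$ on this ball. It also equals one there when $\xi\perp L$. An absolutely continuous law has $|\varphi_z(\xi)|<1$ for $\xi\ne0$, so $L=\mathbb R^n$. $\square$

### A.4 Proof of Theorem 3

**Step 1** (Factoring $Q$). Let $\varphi_{Z_i}$ and $\psi_{Z_i}$ be the one-dimensional transforms at site $i$. By independence,
$$Q(\xi)=\sum_iQ_i(\xi_i)\prod_{l\ne i}\mathbb E|\varphi_{Z_l}(\xi_l)|^2.$$
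Here $Q_i=\min_{v\in\mathbb C}\mathbb E|\psi_{Z_i}-v\varphi_{Z_i}|^2$ for $i\in\mathcal P$, and $Q_i=\mathbb E|\psi_{Z_i}|^2$ otherwise. The products tend to one as $\xi\to0$.

**Step 2** (A lower bound). We claim that $Q_i(t)\ge c_0|t|^{2r_i}$ near zero whenever $r_i<\infty$. For $i\notin\mathcal P$, this follows from $Q_i(t)\ge|\mathbb E\varepsilon_ie^{\mathrm it\varepsilon_i}|^2$ and $\mathbb E\varepsilon_i^2>0$.

For $i\in\mathcal P$, drop the site index. Let $s(Z)$ be the centered indicator of the event $\{\mathbb E[\varepsilon^{r+1}\mid Z]>\mathbb E\varepsilon^{r+1}\}$. Then $|s|\le1$, $\mathbb E[s\varepsilon^l]=0$ for $0\le l\le r$, and $\mathbb E[s\varepsilon^{r+1}]>0$. For any $v\in\mathbb C$ and $\Delta:=\psi_Z-v\varphi_Z$,
$$\varphi\,\mathbb E[s\Delta]-\mathbb E[s\varphi_Z]\,\mathbb E\Delta=\varphi\,\mathbb E[s\psi_Z]-\psi\,\mathbb E[s\varphi_Z]=\frac{(\mathrm it)^r}{r!}\mathbb E[s\varepsilon^{r+1}]+o(|t|^r).$$
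The middle expression does not involve $v$, and the left side has modulus at most $2(\mathbb E|\Delta|^2)^{1/2}$. The claim follows.

**Step 3** (Inadmissibility). By Steps 1 and 2, within a small ball the set $\{Q\le t\}$ has volume at most $Mt^{\sum_i1/(2r_i)}$. If $\sum_i1/r_i>2$, the exponent exceeds one. Then $1/Q$ is integrable near the origin, and Lemma A.4 applies.

**Step 4** (Priors for one site). Fix $j\ge1$ and again drop the site index. If $r=\infty$, use the pair $(\rho,b)$ from Appendix A.3 in dimension one, with $k/\sqrt n$ in place of $k$. It does not depend on $j$ and has $e=0$.

If $r<\infty$, put $\pi(x):=(1+x^2/j^{2/r})^{-1}$, which increases to one with $j$. For $l\le r$,
$$|\pi^{(l)}|\le Mj^{-l/r}\pi,\qquad\pi(x+y)\le2(1+y^2)\pi(x).\tag{A.6}$$
Let $\kappa_l$ and $m_l$ be the cumulants and moments of $\varepsilon$. Define $b$ by
$$b\pi:=\sum_{l=1}^{r-1}\frac{(-1)^l\kappa_{l+1}}{l!}\,\pi^{(l)}.$$
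Then $|b|\le k/\sqrt n$ for large $j$. Also $b=0$ if $r=1$, and hence at every point-identified site.

In $e(y,z)=\mathbb E[\varepsilon\pi(y-\varepsilon)-(b\pi)(y-\varepsilon)\mid Z=z]$, expand each $\pi^{(l)}(y-\varepsilon)$ about $y$, with a Lagrange remainder involving $\pi^{(r)}$. Conditional moments of order at most $r$ equal the unconditional ones. For $0\le q\le r-1$, the coefficient of $(-1)^q\pi^{(q)}(y)/q!$ is therefore
$$m_{q+1}-\sum_{l=1}^q\binom ql\kappa_{l+1}m_{q-l}.$$
This is zero, by the moment–cumulant recursion and $\kappa_1=0$. Only the remainders survive, and (A.6) gives
$$|e(y,z)|\le Mj^{-1}\,\mathbb E\big[(1+|\varepsilon|)^{r+3}\pi(y-\varepsilon)\mid Z=z\big].$$
Thus $e\to0$ almost everywhere. By Cauchy–Schwarz,
$$\int\frac{e^2}f\,d\lambda\le Mj^{-2}\,\mathbb E(1+|\varepsilon|)^{2r+6}\int\pi\,d\mu.$$

**Step 5** (Admissibility). Take the product of the site priors and stack the site discrepancies. For large $j$, the discrepancy lies in $L$ and has norm at most $k$. The function $f_j$ is the product of the site-level functions $f$. The $i$th coordinate of $e_j$ is the same product with its $i$th factor replaced by the site-level $e$.

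The prior at site $i$ has mass of order $j^{1/r_i}$. Hence $e_j\to0$ almost everywhere, and
$$\int\frac{|e_j|^2}{f_j}\,d\lambda\le Mj^{\sum_i1/r_i-2}.$$
If $\sum_i1/r_i\le2$, Lemma A.5 applies. $\square$

### A.5 Proof of Proposition 1

**Step 1** (Inadmissibility). Here $\varphi_V(\xi)=e^{-\xi^\top V\xi/2}$ and $\psi_V=\mathrm iV\xi\,\varphi_V$. For $|\xi|\le1$ and any $t>0$,
$$Q(\xi)\ge e^{-t}\min_{v\in L}\mathbb E\big[|V\xi-v|^2\mathbf 1\{\|V\|\le t\}\big].$$
The minimum is a nonnegative quadratic form in $\xi$. Its null space decreases to $\mathcal N$ as $t\uparrow\infty$. Being a subspace of $\mathbb R^n$, it equals $\mathcal N$ for some finite $t$.

Hence $Q(\xi)\ge c_0\operatorname{dist}(\xi,\mathcal N)^2$ near the origin. If $n-\dim\mathcal N\ge3$, Lemma A.4 applies.

**Step 2** (Admissibility). Let $\mu_{\mathcal N}$ be the projection of $\mu$ onto $\mathcal N$. Put $\alpha:=k/\|\mathbb EV\|$ and
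$$\pi_\infty(\mu):=\exp\big(-\alpha\sqrt{1+|\mu_{\mathcal N}|^2}\big),\qquad b:=-\mathbb E[V]\nabla\log\pi_\infty.$$
The gradient lies in $\mathcal N$. Therefore $b\in L$, $|b|\le k$, and $V\nabla\pi_\infty=-b\pi_\infty$ almost surely. Moreover, $\int_{|\mu|\le R}\pi_\infty\le MR^{n-\dim\mathcal N}$. If $n-\dim\mathcal N\le2$, Lemma A.6 applies. $\square$

### A.6 Proof of Theorem 4

The function $h$ is nonnegative, sublinear and Lipschitz. Its gradient lies in $K$ wherever it exists.

**Part (i).** Let $\pi_\infty(\mu):=\exp(-h(\Sigma^{-1}\mu))$. Let $b(\mu):=\nabla h(\Sigma^{-1}\mu)$ where this gradient exists, and $b(\mu):=0$ elsewhere. Then $\Sigma\nabla\pi_\infty=-b\pi_\infty$ almost everywhere.

With $s:=\|\Sigma^{-1}\|$, the set $\{|x|\le sR,\ h(x)\le t\}$ is contained in $\max(s,t)A_R$. Therefore
$$\int_{|\mu|\le R}\pi_\infty\,d\mu\le\det\Sigma\cdot\operatorname{vol}(A_R)\int_0^\infty e^{-t}\max(s,t)^n\,dt.$$
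Apply Lemma A.6.

**Part (ii).** We build a square-integrable flow to infinity whose total cost, measured by $h$, is less than its flux.

**Step 1** (A random path). Let $X_0\sim N(0,I_n)$. For $j\ge1$, let $X_j$ be uniform on $(4j^2)^{-1}\Sigma A_{2^j}$, with all these variables independent. Let $u_j$ be the density of $X_0+\dots+X_j$, which is smooth with bounded derivatives. Its $L^2$ norm is at most that of the density of $X_j$. Hence
$$\|u_j\|_2\le Mj^n2^{-j(1+\gamma/2)},\qquad j\ge1.$$

**Step 2** (The flow). Define
$$J_j(y):=\mathbb E\int_0^1X_j\,u_{j-1}(y-tX_j)\,dt.$$
Then $\operatorname{div}J_j=u_{j-1}-u_j$ and $\|J_j\|_2\le\|\Sigma\|2^j\|u_{j-1}\|_2$. These norms are summable, so $J:=\sum_{j\ge1}J_j$ converges in $L^2$ and almost everywhere. By sublinearity of $h$,
$$\int h(\Sigma^{-1}J)\,dy\le\sum_{j\ge1}\mathbb E\,h(\Sigma^{-1}X_j)\le\sum_{j\ge1}\frac1{4j^2}<\frac12.$$

**Step 3** (The improvement). Put $g:=-\Sigma^{-1}J$. For the $j$th partial sum, Gaussian integration by parts shows that the corresponding function $C$ is $-T_F(u_0-u_j)$. Passing to the $L^2$ limit gives $C_g=-T_Fu_0$.

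For $b\in K$ we have $-b^\top B_g\le T_F[h(\Sigma^{-1}J)]$. Lemma A.3 therefore applies with $\ell:=T_F[u_0-h(\Sigma^{-1}J)]$, whose integral exceeds $1/2$.

**Part (iii).** The volume of a convex body is within a factor depending only on $n$ of the largest volume of a simplex inside it. By the Tarski–Seidenberg theorem, that largest volume for $A_R$ is a semialgebraic function of $R$. A positive semialgebraic function of one variable is asymptotic at infinity to a constant times a rational power (see Bochnak, Coste, and Roy, 1998).

Thus $\operatorname{vol}(A_R)\asymp R^D$. We have $0\le D\le n$ because $A_R$ increases with $R$ and lies in a ball of radius $R$. Parts (i) and (ii) cover $D\le2$ and $D>2$, respectively. $\square$

### A.7 Proofs for Section 4

**Proof of Corollary 1.** Use the prior from Appendix A.3. For any rule $d$ with values in $\mathcal A$, randomized or not, the welfare of $\hat a$ minus that of $d$ equals
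$$\Big([\hat a^\top Y-c(\hat a)]-[d^\top Y-c(d)]\Big)+(\hat a-d)^\top(U(\theta)-Y).$$
The first term is nonnegative. By Theorem 2 and boundedness of $\mathcal A$, the second is integrable with mean zero, and so is $\hat a^\top(Y-U(\theta))$. Hence $\hat a$ is Bayes.

If $d$ weakly dominates $\hat a$, the first term vanishes almost surely. The data have a strictly positive $\lambda$-density, so $d$ selects a maximizer $\lambda$-a.e. Every maximizer is a subgradient of the finite convex function $y\mapsto\max_{a\in\mathcal A}\{a^\top y-c(a)\}$, which is differentiable almost everywhere. Therefore $d=\hat a$ $\lambda$-a.e., and the two rules have the same risk. $\square$

**Proof of Proposition 2.** The vector $X:=Y+\zeta\sim N(\mu,\tau I_n)$ is independent of $V$, and $\mathbb E[\varepsilon_i\mid X,V]=v_i(X_i-\mu_i)/\tau$. Put
$$t:=(n-2)\omega,\qquad s_i:=\frac{v_i-\mathbb Ev_i}{\operatorname{Var}(v_i)},\qquad\tilde g_i:=-\frac{ts_iX_i}{|X|^2}.$$
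Then $\mathbb Es_i=0$, $\mathbb E[s_iv_i]=1$ and $\mathbb Es_i^2\le1/\omega$. It follows that $\mathbb E\tilde g=0$ and $\mathbb E|\tilde g|^2\le(t^2/\omega)\mathbb E|X|^{-2}$. By Gaussian integration by parts (Stein, 1981),
$$\mathbb E[\varepsilon^\top\tilde g]=-\frac t\tau\,\mathbb E\frac{(X-\mu)^\top X}{|X|^2}=-t(n-2)\,\mathbb E|X|^{-2}.$$
Now $g:=d^*-Y=\mathbb E[\tilde g\mid Y,V]$. Conditioning leaves the mean and the cross term unchanged and does not increase the second moment. Substituting into (2.3) gives the result. $\square$
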